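# A characterization of the compactly supported densities with optimally sparse stochastic Galerkin matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stochastic Galerkin system is applied in Kronecker product form, each nonzero triple product of the orthonormal basis costs one finite element matrix-vector product. We ask which input distributions make the number of these nonzeros smallest. Fix the number of independent parameters, assume that each has a compactly supported density, and use total degree spaces of orders $p$ for the solution and $r\le 2p$ for the coefficient, with dimensions $M_p$ and $M_r$. The number of nonzeros is then at least of order $M_pM_r$. We prove that this order is attained if and only if every density is a Bernstein–Szegő weight of the first kind on finitely many intervals. Otherwise the ratio to $M_pM_r$ tends to infinity with $r$, uniformly in $p$. No regularity of the densities is assumed. Among all measures on the line with finite moments and infinite support, we also determine those whose Galerkin matrices have a uniformly bounded number of nonzeros per row. Finally, a discrete measure built from the golden ratio shows that the first characterization fails without a density.

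## 1. Introduction

The stochastic Galerkin (SG) method turns an elliptic equation with $N$ random parameters into one coupled linear system. If the diffusion coefficient is expanded in orthonormal polynomials, the system matrix is a sum of Kronecker products $\mathbf G_{\mathbf r}\otimes\mathbf A_{\mathbf r}$. The factors $\mathbf A_{\mathbf r}$ are finite element stiffness matrices. The factors $\mathbf G_{\mathbf r}$ contain triple products of basis polynomials and depend only on the law of the parameters.

Ernst and Ullmann [2] studied the sparsity of $\mathbf G_{\mathbf r}$ for even weights, and Hakula and Leinonen [3] studied the efficient assembly of such matrices. Dexter, Webster and Zhang [1] counted the possible nonzeros for total degree spaces of arbitrary orders $p$ and $r\le2p$. For fixed $N$, their bound on the total number $\mathcal M(p,r)$ is $\mathcal O(M_pM_r^2)$, where $M_p=\binom{N+p}{N}$. This produces the factor $[\log(1/\varepsilon)]^{3N}$ in their cost estimate for transcendental coefficients at tolerance $\varepsilon$.

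The count in [1, Theorem 4.1] is stated as an equality for every even weight. It is exact for Legendre and Hermite polynomials, but in general it is only an upper bound, which is all that the cost estimates require. For the Chebyshev weight, the identity $2T_iT_j=T_{i+j}+T_{|i-j|}$ makes most of the counted entries vanish. This raises the question of the present paper: *for which distributions are the SG matrices as sparse as possible?*

Among compactly supported densities, we show that $\mathcal M(p,r)$ has the minimal order $M_pM_r$ exactly when each one-dimensional density has the form
$$
\varrho(y)=\frac{1}{\pi|H(y)|\sqrt{|R(y)|}}\qquad\text{on }\{R<0\},
$$
with polynomials $H$ and $R$ as in Definition 2.1. For the stronger requirement that all rows be uniformly sparse, we classify all measures with finite moments and infinite support. The only additional examples have finitely many atoms of prescribed sizes.

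These weights are classical. They go back to Bernstein and Szegő on one interval [4, §2.6], and to Akhiezer, Tomchuk and Peherstorfer on several [5, 6]. On one interval, their sparsity follows at once from Szegő's formula, and special cases occur among polynomial hypergroups (see [7]). On several intervals, it is closely related to the almost graded multiplication of Krichever and Novikov [8]. Our contribution is the converse, for which we know of no earlier result.

The main difficulty is that a count of nonzeros carries no information about their positions or sizes. We obtain bounds on the sizes from an inequality of Turán–Nazarov type. We then show that sparsity forces a weak limit of the squared orthonormal polynomials to be a polynomial, which leads to a quadratic equation for the Cauchy transform of the measure.

The paper is organized as follows. In §2 we fix notation and define the class of measures. In §3 we characterize uniform row sparsity. In §4 we prove the main results on the total number of nonzeros, Theorems 4.6 and 4.7. In §5 we give two examples that show their sharpness. One computation is deferred to the Appendix.

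## 2. Problem setting

Let $y_1,\dots,y_N$ be independent, and let $\Psi_{\mathbf p}$ be the products of their orthonormal polynomials. Write $\langle\cdot\rangle$ for the expectation and $\Lambda_p=\{\mathbf p\in\mathbb N_0^N:|\mathbf p|\le p\}$, so that $\#\Lambda_p=M_p$. Following [1], set
$$
[\mathbf G_{\mathbf r}]_{\mathbf p,\mathbf q}=\langle\Psi_{\mathbf r}\Psi_{\mathbf p}\Psi_{\mathbf q}\rangle\quad(\mathbf p,\mathbf q\in\Lambda_p),
\qquad
\mathcal M(p,r)=\sum_{\mathbf r\in\Lambda_r}\operatorname{nnz}(\mathbf G_{\mathbf r}).
$$
Since the entries factor over the coordinates, we mostly work with a single measure $\mu$, under one of two assumptions:

- **(A1)** $\mu$ is a probability measure on $\mathbb R$ with infinite support and finite moments of all orders.
- **(A2)** $d\mu=\varrho\,dy$, where $\varrho$ is a compactly supported probability density.

The orthonormal polynomials of $\mu$ satisfy
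$$
y\psi_n=\alpha_{n+1}\psi_{n+1}+\beta_n\psi_n+\alpha_n\psi_{n-1},\qquad \alpha_n>0 .
$$
We write $\boldsymbol\psi_n=(\psi_n,\psi_{n+1})^{\mathsf T}$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the norms of $L^1(\mu)$, $L^2(\mu)$. The *length* $\ell(v)$ of a polynomial $v$ is the number of nonzero coefficients in its expansion in the $\psi_n$. Finally, put
$$
c_{ijk}=\langle\psi_i\psi_j\psi_k\rangle,\qquad \mathbf G_r^{(p)}=(c_{rjk})_{0\le j,k\le p},
$$
$$
d(i,j,k)=\min\{i+j-k,\ j+k-i,\ k+i-j\}.
$$
By orthogonality, $c_{ijk}=0$ if $d(i,j,k)<0$, and $c_{ijk}>0$ if $d(i,j,k)=0$.

**Definition 2.1.** Let $R$ be a monic polynomial of positive even degree whose zeros are real and simple, so that $E=\{R\le0\}$ is a finite union of intervals. Let $\sqrt R$ be the branch on $\mathbb C\setminus E$ that is positive to the right of $E$. Let $H$ be a real polynomial that has no zeros on $E$, is positive on the rightmost interval, and has opposite signs on adjacent intervals. A probability measure is a *Bernstein–Szegő (BS) measure* if
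$$
d\mu=\frac{\mathbf 1_E(y)\,dy}{\pi|H(y)|\sqrt{|R(y)|}}+\sum_{\xi}\frac{\kappa_\xi}{H'(\xi)\sqrt R(\xi)}\,\delta_\xi,\qquad\kappa_\xi\in\{0,1,2\},
\tag{2.1}
$$
where $\xi$ runs over the simple real zeros of $H$. If all $\kappa_\xi$ vanish, we speak of a *BS density*.

Thus we use the name only for weights of the first kind, with all of $\sqrt{|R|}$ in the denominator.

**Example 2.2** (One interval). Let $E=[-1,1]$ and let there be no atoms. Write $H(\cos\theta)=|h(e^{\mathrm i\theta})|^2$, where $h(z)=\sum h_sz^s$ is real, $h_0>0$, and $h$ has no zeros in the closed unit disc. By [4, Theorem 2.6], $\psi_n(\cos\theta)=\sqrt2\operatorname{Re}(e^{-\mathrm in\theta}h(e^{\mathrm i\theta}))$ for $2n>\deg h$. Hence
$$
\psi_i\psi_j=2^{-1/2}\sum_sh_s(\psi_{i+j-s}+\psi_{j-i+s})
$$
whenever $2i$ and $2(j-i)$ exceed $\deg h$.

**Example 2.3** (Two intervals). For $0<b<1$, the even density proportional to $|y|^{-1}[(1-y^2)(y^2-b^2)]^{-1/2}$ on $b<|y|<1$ is BS. The equilibrium density of this set, which has $|y|$ in the numerator, is not.

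## 3. Galerkin matrices with uniformly sparse rows

In this section we assume only (A1). In §3.1 we describe BS measures through their Cauchy transforms. In §3.2 we locate the nonzero triple products when the transform is quadratic, and in §3.3 we prove the characterization.

### 3.1. Cauchy transforms

We read Cauchy transforms as formal Laurent series in $1/z$. Under (A2) they are also analytic functions off the support. Let
$$
m(z)=\int\frac{d\mu(y)}{z-y},\qquad q_n(z)=\int\frac{\psi_n(y)\,d\mu(y)}{z-y}=\mathcal O(z^{-n-1}).
$$
The series $m$ is not rational, because the support is infinite. We use the following standard facts. The difference $q_n-\psi_nm$ is a polynomial. For a polynomial $v$, the coefficient of $z^{-1}$ in $vq_k$ is $\langle v\psi_k\rangle$. The Cauchy transform of $\psi_i\psi_j\,d\mu$ is $\psi_iq_j$ for $i\le j$. Moreover,
$$
\alpha_{n+1}(\psi_{n+1}q_n-\psi_nq_{n+1})=1.\tag{3.1}
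$$
In particular, $(q_n,q_{n+1})$ is a basis of the $\mathbb R[z]$-module $\mathbb R[z]+\mathbb R[z]m$ for every $n$.

Let $\Omega_n$ be the Cauchy transform of $\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}d\mu$. By (3.1), $\det\Omega_n=\psi_nq_{n+1}/\alpha_{n+1}$. Equivalently,
$$
\det(2\alpha_{n+1}\Omega_n+\Xi)=-1,\qquad \Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{3.2}
$$

We call $m$ *quadratic* if
$$
A_2m^2+A_1m+A_0=0
$$
for real polynomials $A_2\ne0$, $A_1$, $A_0$, which we take to have no common factor. The discriminant $\Delta=A_1^2-4A_2A_0$ is then nonzero. The next lemma is proved in the Appendix.

**Lemma 3.1.** *The measure $\mu$ is BS if and only if $m$ is quadratic and $\Delta$ divides both $A_2$ and $A_1$.*

### 3.2. Triple products in the quadratic case

**Lemma 3.2.** *Let $m$ be quadratic. There is an integer $d_0$ with the following properties.*

*(a) If $\mu$ is BS, then $c_{ijk}=0$ whenever $d(i,j,k)\ge d_0$.*

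*(b) If $\mu$ is not BS and $d(i,j,k)\ge d_0+\deg\Delta$, then $c_{i'j'k'}\neq0$ for some $i'\in\{i,i+1\}$, $j'\in\{j,j+1\}$ and $k'$ with $|k'-k|\le\deg\Delta$.*

**Proof.** Let $*$ be the conjugation of the quadratic field $\mathbb R(z)(m)$, so that $m^*=-A_1/A_2-m$. Put $W=m-m^*$. Then $W^2=\Delta/A_2^2$ and $q_n^*=q_n-W\psi_n$. On $\mathbb R[z]+\mathbb R[z]m$ consider the $\mathbb R[z]$-trilinear form
$$
\mathcal R(u,v,w)=\frac{u^*v^*w+uvw^*}{W^2}.
$$
When each argument is $1$ or $m$, the product $\Delta\mathcal R$ takes the values
$$
2A_2^2,\qquad -A_1A_2,\qquad 2A_0A_2,\qquad A_1^2-2A_0A_2,\qquad -A_0A_1 .
$$
Thus $\Delta\mathcal R$ is always a polynomial. The form $\mathcal R$ itself is polynomial-valued if and only if $\Delta$ divides $A_2A_l$ and $A_1A_l$ for $l=0,1,2$. Since the $A_l$ have no common factor, Lemma 3.1 shows that this happens exactly when $\mu$ is BS.

Let $d_0=2|\deg W|$, where $\deg W$ is the leading exponent of $W$, and abbreviate $d=d(i,j,k)$. Expanding the conjugates gives
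$$
\mathcal R(q_i,q_j,q_k)-\psi_i\psi_jq_k
=\frac{2q_iq_jq_k}{W^2}-\frac{\psi_iq_jq_k+q_i\psi_jq_k+q_iq_j\psi_k}{W}
=\mathcal O(z^{d_0-d-2}).
$$
Writing $[z^s]$ for the coefficient of $z^s$, we obtain
$$
\langle y^l\psi_i\psi_j\psi_k\rangle=[z^{-l-1}]\,\mathcal R(q_i,q_j,q_k),\qquad 0\le l\le d-d_0.\tag{3.3}
$$
The case $l=0$ proves (a).

In case (b), the basis property shows that $\mathcal R(q_{i'},q_{j'},q_{k''})$ is not a polynomial for some $(i',j',k'')\in(i,j,k)+\{0,1\}^3$. Its denominator divides $\Delta$, so its coefficient of $z^{-l-1}$ is nonzero for some $0\le l<\deg\Delta$. Since $d(i',j',k'')\ge d-1$, formula (3.3) gives $\langle y^l\psi_{i'}\psi_{j'}\psi_{k''}\rangle\ne0$. Expanding $y^l\psi_{k''}$ by the recurrence finishes the proof. ∎

### 3.3. The characterization

For $p\ge i+j$, the length $\ell(\psi_i\psi_j)$ is the number of nonzeros in row $j$ of $\mathbf G_i^{(p)}$.

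**Theorem 3.3.** *Under (A1), the following are equivalent.*

*(a) $\mu$ is a BS measure.*

*(b) There is $d_0$ such that $c_{ijk}=0$ whenever $d(i,j,k)\ge d_0$.*

*(c) $\sup_{i,j}\ell(\psi_i\psi_j)<\infty$.*

*(d) $\ell(\psi_n^2)+\ell(\psi_n\psi_{n+1})+\ell(\psi_{n+1}^2)$ does not tend to infinity.*

**Proof.** Lemmas 3.1 and 3.2 give (a)⇒(b). For fixed $i,j$, at most $2d_0$ values of $k$ satisfy $0\le d(i,j,k)<d_0$. Hence (b)⇒(c), and (c)⇒(d) is clear.

Assume (d). Along a subsequence, the number of indices occurring in the expansion of $\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}$ is constant, and each of these indices, listed in increasing order, is either constant or tends to infinity. So there are $B$ and $L_n\to\infty$ such that no index lies in $(B,L_n]$. Let $S_n$ be the part of $\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}$ with indices at most $B$. The remaining part is orthogonal to all polynomials of degree at most $L_n$. Therefore
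$$
\Omega_n=S_nm+U_n+\mathcal O(z^{-L_n}),
$$
where $U_n$ is a polynomial matrix of degree at most $B$. Substitution in (3.2) gives
$$
B_2m^2+B_1m+B_0=\mathcal O(z^{-L_n}),\qquad B_2=4\alpha_{n+1}^2\det S_n,\tag{3.4}
$$
with polynomials $B_0,B_1,B_2$ that depend on $n$ and have degree at most $2B$.

We claim that $\det S_n\not\equiv0$ for large $n$. Otherwise $S_n\mathbf v=0$ for a nonzero polynomial vector $\mathbf v$ of degree at most $B$. Once $L_n\ge2B$, this gives
$$
\|\mathbf v^{\mathsf T}\boldsymbol\psi_n\|_2^2=\langle\mathbf v^{\mathsf T}S_n\mathbf v\rangle=0.
$$
That is impossible for $n>B$, because $\psi_n$ and $\psi_{n+1}$ are coprime.

The triples of degree at most $2B$ for which the left side of (3.4) is $\mathcal O(z^{-L})$ form a finite-dimensional space that decreases with $L$. These spaces stabilize, so for large $n$ the left side of (3.4) is zero. Thus $m$ is quadratic. If $\mu$ were not BS, Lemma 3.2(b) with $i=j=n$ would make the quantity in (d) grow at least linearly. This proves (a). ∎

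## 4. The total number of nonzeros

A bound on $\mathcal M(p,r)$ controls only typical rows, whereas the preceding proof used particular ones. This is a real distinction, as §5.2 will show. In §4.1 we collect three consequences of absolute continuity. In §4.2 we apply them to sparse matrices, and in §4.3 we prove the main theorems.

Throughout this section we assume (A2) and put $\Sigma=\{\varrho>0\}$. Weak convergence of measures is tested on continuous functions of compact support. The *density* of a limit measure means the density of its absolutely continuous part.

### 4.1. Consequences of absolute continuity

Let $\mathcal Q$ be the set of real symmetric positive definite $2\times2$ matrices of determinant one. For positive semidefinite $V$,
$$
\inf_{Q\in\mathcal Q}\operatorname{tr}(QV)=2\sqrt{\det V}.\tag{4.1}
$$
For $Q\in\mathcal Q$, set
$$
g_n=\pi\alpha_{n+1}\boldsymbol\psi_n^{\mathsf T}Q\boldsymbol\psi_n .
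$$
The first two lemmas are known: they are forms of Carmona's formula [9] and of Remling's theorem [10, Theorem 1.4]. We include short proofs, since the second proof is used again below.

**Lemma 4.1.** *If $\deg v\le2n$, then $\int_{\mathbb R}v\,g_n^{-1}dy=\langle v\rangle$. Consequently $g_n^{-1}dy\to d\mu$ weakly, and $\inf_n\alpha_n>0$.*

**Proof.** For real $\tau$, the zeros of $\psi_{n+1}+\tau\psi_n$, with weights $1/\sum_{k\le n}\psi_k^2$, form a quadrature rule that is exact in degree $2n$. Average these rules against the probability density
$$
[\pi(Q_{11}-2Q_{12}\tau+Q_{22}\tau^2)]^{-1},
$$
and substitute $\tau=-\psi_{n+1}(y)/\psi_n(y)$. The Christoffel–Darboux formula gives $|\tau'|=\sum_{k\le n}\psi_k^2/(\alpha_{n+1}\psi_n^2)$, which yields the identity.

Weak convergence follows by the method of moments. For $Q=I$, the Cauchy–Schwarz inequality gives
$$
\Big(\int\sqrt\varrho\,dy\Big)^2\le\langle g_n\rangle\int g_n^{-1}dy=2\pi\alpha_{n+1}.\qquad∎
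$$

The sequences $\alpha_n$ and $\beta_n$ are also bounded, because the support is compact.

**Lemma 4.2.** *Suppose that $\alpha_{n+1}\to\alpha$ and $\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}d\mu\to d\nu$ weakly along a sequence $n\to\infty$. Then the density $V$ of $\nu$ satisfies $2\pi\alpha\sqrt{\det V}=1$ a.e. on $\Sigma$.*

**Proof.** By (3.2), the Cauchy transform $\Omega$ of $\nu$ satisfies
$$
\det(2\alpha\Omega+\Xi)=-1.\tag{4.2}
$$
Its boundary values from above have imaginary part $-\pi V$ a.e. For real symmetric $2\times2$ matrices $X,Y$ with $Y$ semidefinite, simultaneous diagonalization gives $|\det(X+\mathrm iY)|\ge\det Y$. Hence $2\pi\alpha\sqrt{\det V}\le1$.

For $Q\in\mathcal Q$ and $t>0$, let
$$
e_n=\big(\sqrt{g_n\varrho}-t/\sqrt{g_n}\big)^2.\tag{4.3}
$$
By Lemma 4.1, $e_n\,dy$ converges weakly to a positive measure with density
$$
\eta(Q,t)=\pi\alpha\operatorname{tr}(QV)-2t\sqrt\varrho+t^2\varrho.\tag{4.4}
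$$
Outside one null set, $\eta(Q,t)\ge0$ for a countable dense set of $(Q,t)$, and hence for all $(Q,t)$. Taking $t=\varrho(y)^{-1/2}$ and using (4.1) gives the reverse inequality. ∎

The third lemma is a qualitative analogue, for general orthogonal polynomials, of the Turán–Nazarov inequality for exponential sums [11]. Its constant does not depend on the degree.

**Lemma 4.3.** *For each $K$ there is $C_K$ such that $\|v\|_2\le C_K\|v\|_1$ for every real polynomial with $\ell(v)\le K$.*

**Proof.** It suffices to prove the following claim: if $\|v_n\|_2\le1$, $\|v_n\|_1\to0$ and $l=l_n=\deg v_n$, then $\langle v_n\psi_l\rangle\to0$. Indeed, removing the top term then preserves both hypotheses. If $\ell(v_n)\le K$, then $K$ applications of the claim give $\|v_n\|_2\to0$. This rules out a normalized sequence of counterexamples.

The ratio $\psi_{l+1}/\psi_l$ maps the upper half-plane into itself, and $\psi_l,\psi_{l+1}$ have no common zero. Hence
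$$
F_n=\frac{v_n}{\sqrt{\pi\alpha_{l+1}}\,(\psi_{l+1}+\mathrm i\psi_l)}
$$
belongs to the Hardy space $H^2$ of the upper half-plane. Lemma 4.1 with $Q=I$ and Hölder's inequality give
$$
\int|F_n|^2dy\le1,\qquad
\int(|F_n|\varrho)^{2/3}dy=\int(|v_n|\varrho)^{2/3}g_l^{-1/3}dy\le\|v_n\|_1^{2/3}.
$$
So $F_n\to0$ in measure on $\Sigma$. Every weak limit point in $H^2$ therefore vanishes on a set of positive measure, and is zero. It follows that $F_n(z)\to0$ for $\operatorname{Im}z>0$.

Let $y_s,w_s$ be the nodes and weights of the Gauss rule with $l+1$ points. Partial fractions give
$$
\frac{v_n(z)}{\alpha_{l+1}\psi_{l+1}(z)}=\sum_s\frac{w_s\,v_n(y_s)\psi_l(y_s)}{z-y_s}.
$$
The same formula with $\psi_l$ in place of $v_n$ gives $|\psi_l/\psi_{l+1}|\le\alpha_{l+1}/\operatorname{Im}z$. Together with $F_n(z)\to0$, this shows that the left side tends to zero for $\operatorname{Im}z>0$.

The right side is the Cauchy transform of a real measure on a fixed compact interval, with total variation at most $1$ and total mass $\langle v_n\psi_l\rangle$. These measures must tend weakly to zero, which proves the claim. ∎

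### 4.2. Weak limits under a sparsity assumption

In this subsection we consider real polynomials $f=f_n$ and integers $p=p_n\to\infty$ such that
$$
\|f\|_2\le2,\qquad\deg f\le p/4,\qquad
\operatorname{nnz}\big((\langle f\psi_j\psi_k\rangle)_{j,k\le p}\big)\le Cp,\tag{4.5}
$$
where $C$ is independent of $n$. We usually omit the index $n$. We first find two consecutive rows that, up to a small error, stay sparse after a second multiplication by $f$.

**Lemma 4.4.** *Under (4.5), along a subsequence there are indices $j\ge p/4$ and polynomial vectors $\mathbf u,\mathbf w$ such that*
$$
f\boldsymbol\psi_j=\mathbf u+\mathbf w,\qquad\|\mathbf w\|_2\to0,\qquad\|\mathbf u\|_2+\|f\mathbf u\|_2=\mathcal O(1),
$$
*and the components of $f\mathbf u$ have bounded length.*

**Proof.** By (4.5),
$$
\sum_{k\le3p/4}\ell(f\psi_k)\le Cp.
$$
Call an index $j\le p/2$ *light* if $\ell(f\psi_j)\le K:=\lceil32C\rceil$. At most $p/32$ indices $j\le p/2$ are not light. For light $j$, Lemma 4.3 gives $\|f\psi_j\|_2\le2C_K$, and $f\psi_j$ involves only indices $k\le3p/4$.

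We claim that for each $\delta>0$ there is $L(\delta)$, independent of $n$ and $k$, such that at most $L(\delta)$ light indices $j$ satisfy $|\langle f\psi_j\psi_k\rangle|\ge\delta$. We use the sunflower lemma [12]: given $K$ and $L\ge2$, every sufficiently long list of sets of size at most $K$ has $L$ members whose pairwise intersections are all the same set, called the kernel.

Suppose that the index sets of $f\psi_{j_1},\dots,f\psi_{j_L}$ form such a family, where the $j_s$ are distinct indices as in the claim. Then $k$ lies in the kernel. Choose signs so that $v=\sum_s\pm f\psi_{j_s}$ has coefficient at least $L\delta$ at $k$. Write $v=v'+v''$, where $v'$ is the part on the kernel. We have $\|v\|_1\le2\sqrt L$ by Cauchy–Schwarz. We also have $\|v''\|_2\le2C_K\sqrt L$, because the index sets are disjoint outside the kernel. Lemma 4.3 now gives
$$
L\delta\le\|v'\|_2\le C_K\|v'\|_1\le C_K(2+2C_K)\sqrt L .
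$$
This bounds $L$ and proves the claim.

For $l\ge1$ put $K_l=2^{l+5}CL(1/l)$. At most $Cp/K_l$ indices $k\le3p/4$ satisfy $\ell(f\psi_k)>K_l$. Discard every light $j$ for which $f\psi_j$ has a coefficient of modulus at least $1/l$ at such a $k$. Over all $l$, this discards at most $\sum_l2^{-l-5}p=p/32$ indices. So, for large $p$, the interval $[p/4,p/2]$ contains two consecutive light indices $j,j+1$ that were not discarded.

List the nonzero coefficients of $f\psi_j$ and $f\psi_{j+1}$, of which there are at most $2K$. Pass to a subsequence along which their number is constant and each converges. Put the terms with nonzero limit into $\mathbf u$ and the others into $\mathbf w$.

For one fixed $l$, all coefficients of $\mathbf u$ eventually have modulus at least $1/l$. Each component of $f\mathbf u$ therefore has length at most $KK_l$. Since $\|f\mathbf u\|_1\le2\|\mathbf u\|_2$, Lemma 4.3 bounds $\|f\mathbf u\|_2$. ∎

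**Proposition 4.5.** *Under (4.5), a subsequence of $f_n^2$ converges weakly in $L^1(\sqrt\varrho\,dy)$ to a polynomial.*

**Proof.** Take $j,\mathbf u,\mathbf w$ from Lemma 4.4. For $Q\in\mathcal Q$, write $g=g_j$ and $c_Q=(\pi\|Q\|\sup_n\alpha_n)^{1/2}$. Then
$$
f^2\sqrt g\le c_Q\big(|f\mathbf u|+|f||\mathbf w|\big),\qquad \int f^2g^{-1}dy\le4.\tag{4.6}
$$
The second bound follows from Lemma 4.1, since $\deg f\le j$.

*Step 1: a weak limit exists.* By (4.6), $\int_{|f|>T}g^{-1}dy\le4/T^2$. The Cauchy–Schwarz inequality then gives
$$
\int_{|f|>T}f^2\sqrt\varrho\,dy\le2c_Q\big(\|f\mathbf u\|_2/T+\|\mathbf w\|_2\big).
$$
Thus the functions $f_n^2$ are uniformly integrable for the finite measure $\sqrt\varrho\,dy$. By the Dunford–Pettis theorem, we may assume that they converge weakly to some $\Phi\in L^1(\sqrt\varrho\,dy)$.

*Step 2: a polynomial matrix.* By diagonal extraction, we may assume that $\alpha_{j+s}$, $\beta_{j+s}$ and $\langle f\mathbf u\,\psi_{j+s}\rangle$ converge for every $s\in\mathbb Z$. Let
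$$
\alpha=\lim\alpha_{j+1},\qquad \boldsymbol\gamma_s=\lim\langle f\mathbf u\,\psi_{j+s}\rangle .
$$
Only finitely many $\boldsymbol\gamma_s$ are nonzero, because $f\mathbf u$ has bounded length. We may also assume that $\boldsymbol\psi_j\boldsymbol\psi_j^{\mathsf T}d\mu$ converges weakly to a measure $\nu$ with density $V$, and that $|f\mathbf u|^2d\mu$ converges weakly to a finite measure with density $\theta$.

The recurrence gives $\sum_s\boldsymbol\gamma_s\psi_{j+s}=P_n\boldsymbol\psi_j$, where the $P_n$ are $2\times2$ polynomial matrices of bounded degree. Since $\inf\alpha_n>0$, they converge coefficientwise to a polynomial matrix $P$.

For a fixed polynomial $\varphi$, the vector $\varphi\boldsymbol\psi_j$ involves only those $\psi_{j+s}$ with $|s|\le\deg\varphi+1$, and its coefficients are bounded. Hence $\langle\varphi(f\mathbf u-P_n\boldsymbol\psi_j)\boldsymbol\psi_j^{\mathsf T}\rangle\to0$. Moreover,
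$$
f^2\boldsymbol\psi_j\boldsymbol\psi_j^{\mathsf T}=f\mathbf u\,\boldsymbol\psi_j^{\mathsf T}+\mathbf w(f\boldsymbol\psi_j)^{\mathsf T}.
$$
The left side is bounded in $L^1(\mu)$, and the last term tends to zero in $L^1(\mu)$. We conclude that
$$
f^2\boldsymbol\psi_j\boldsymbol\psi_j^{\mathsf T}d\mu\to P\,d\nu\quad\text{weakly}.\tag{4.7}
$$

*Step 3: identification of $\Phi$.* Fix $Q\in\mathcal Q$ and $t>0$, and let $e=e_j$ be as in (4.3). Then
$$
|g\varrho-t\sqrt\varrho|=\sqrt{g\varrho}\,\sqrt e,\qquad
\int f^2e\,dy\le\langle f^2g\rangle+4t^2=\mathcal O(1).
$$
For continuous $\varphi\ge0$ of compact support, (4.6) and Cauchy–Schwarz give
$$
\Big|\int\varphi f^2(g\varrho-t\sqrt\varrho)\,dy\Big|
\le c_Q\Big(\int\varphi|f\mathbf u|^2d\mu\Big)^{1/2}\Big(\int\varphi e\,dy\Big)^{1/2}+\mathcal O(\|\mathbf w\|_2).
$$
Let $n\to\infty$, using Step 1, (4.4) and (4.7). The resulting inequality between measures extends to indicators of closed intervals. Lebesgue differentiation then gives
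$$
\big|\pi\alpha\operatorname{tr}(QPV)-t\Phi\sqrt\varrho\big|^2\le c_Q^2\,\theta\,\eta(Q,t)\quad\text{a.e.}\tag{4.8}
$$
Both sides are continuous in $(Q,t)$. So, outside one null set, (4.8) holds for all $(Q,t)$ at once.

By Lemma 4.2, at almost every $y\in\Sigma$ the matrix $Q=(2\pi\alpha V(y))^{-1}$ belongs to $\mathcal Q$. With this $Q$ and $t=\varrho(y)^{-1/2}$, we have $\eta(Q,t)=1-2+1=0$. Then (4.8) reads
$$
\Phi(y)=\tfrac12\operatorname{tr}P(y).\qquad∎
$$

### 4.3. The main results

**Theorem 4.6.** *Let $\varrho$ be a compactly supported probability density that is not BS. Then*
$$
\lim_{r\to\infty}\ \inf_{p\ge4(r+1)}\frac{\operatorname{nnz}(\mathbf G_r^{(p)})+\operatorname{nnz}(\mathbf G_{r+1}^{(p)})}{p}=\infty .
$$

**Proof.** Suppose that the quotient is bounded along a sequence with $r\to\infty$ and $p\ge4(r+1)$. Apply Proposition 4.5 in turn to $\psi_r$, $\psi_{r+1}$ and $\psi_r+\psi_{r+1}$. Along a subsequence we obtain
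$$
\boldsymbol\psi_r\boldsymbol\psi_r^{\mathsf T}\to S\quad\text{weakly in }L^1(\sqrt\varrho\,dy),\tag{4.9}
$$
where $S$ is a symmetric polynomial matrix that is positive semidefinite a.e. on $\Sigma$. We may also assume that $\alpha_{r+1}\to\alpha$ and that $\boldsymbol\psi_r\boldsymbol\psi_r^{\mathsf T}d\mu\to d\nu$, where $\nu$ has density $V$. Put $D=\det S$.

We first show that $D\not\equiv0$. If $\chi$ is the indicator of $\{\varrho>\delta\}$, then $\chi g_r+t^2/g_r\ge2t\chi$. Pass to the limit by (4.9) and Lemma 4.1, and then let $\delta\downarrow0$. This gives, a.e. on $\Sigma$,
$$
\pi\alpha\operatorname{tr}(QS)+t^2\varrho\ge2t\qquad\text{for all }Q\in\mathcal Q,\ t>0.
$$
Taking $t=1/\varrho$ and using (4.1), we find that $D>0$ a.e. on $\Sigma$.

Next, use $\varrho\ge\min\{\sqrt\varrho,T\}\sqrt\varrho$ together with (4.9), and let $T\to\infty$. This gives $V\ge\varrho S$ a.e., in the sense of quadratic forms. By Lemma 4.2, $\varrho^2D\le(2\pi\alpha)^{-2}$ a.e. on $\Sigma$. Consequently,
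$$
D\sqrt\varrho=D^{3/4}(\varrho^2D)^{1/4}
$$
is essentially bounded on $\Sigma$. We may therefore test (4.9) against $\varphi D\sqrt\varrho$ for any continuous $\varphi$, and obtain
$$
D\,d\nu=DS\,d\mu .
$$
Taking Cauchy transforms shows that $\Omega-Sm$ is a rational matrix, where $\Omega$ is the transform of $\nu$. Now (4.2) is a quadratic equation for $m$ over $\mathbb R(z)$ with leading coefficient $4\alpha^2D\not\equiv0$. So $m$ is quadratic.

Finally, if $p/4\le j\le p/2$ and $|k-j|\le r/2$, then $d(r,j,k)\ge r/2$. By Lemma 3.2(b), for large $r$ every such position $(j,k)$ is within a fixed distance of a nonzero entry of $\mathbf G_r^{(p)}$ or $\mathbf G_{r+1}^{(p)}$. The two matrices then have at least a constant times $pr$ nonzeros, a contradiction. ∎

**Theorem 4.7.** *Fix $N$, and let the independent parameters have compactly supported densities $\varrho_1,\dots,\varrho_N$. Then $\mathcal M(p,r)\ge c_NM_pM_r$ for $0\le r\le2p$, where $c_N>0$ depends only on $N$. Moreover:*

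*(a) If every $\varrho_n$ is BS, there is $K$ such that every row of every $\mathbf G_{\mathbf r}$ has at most $K$ nonzeros. In particular, $\mathcal M(p,r)\le KM_pM_r$.*

*(b) If some $\varrho_n$ is not BS, then*
$$
\lim_{r\to\infty}\ \inf_{p\ge r/2}\ \frac{\mathcal M(p,r)}{M_pM_r}=\infty .
$$

**Proof.** Part (a) follows from Theorem 3.3, with $K$ the product of the one-dimensional bounds.

For the lower bounds, put $p'=\lfloor p/N\rfloor$ and $r'=\lfloor r/(8N)\rfloor$, so that $4r'\le p'$. The sets $\Lambda_p$ and $\Lambda_r$ contain the cubes $\{0,\dots,p'\}^N$ and $\{0,\dots,r'\}^N$. Hence
$$
\mathcal M(p,r)\ge\prod_{n=1}^NZ_n,\qquad Z_n=\sum_{i\le r'}\operatorname{nnz}(\mathbf G_i^{(p')}),
$$
where $Z_n$ is computed with $\varrho_n$. The entries $c_{i,j,i+j}>0$ give $Z_n\ge\frac34(p'+1)(r'+1)$. On the other hand,
$$
M_pM_r\le[(p+1)(r+1)]^N\le[8N^2(p'+1)(r'+1)]^N.
$$
This proves the first assertion. If $\varrho_n$ is not BS, apply Theorem 4.6 to each $i$ with $r'/2\le i<r'$ and sum. We obtain $Z_n/[(p'+1)(r'+1)]\to\infty$ as $r\to\infty$, uniformly in $p\ge r/2$. This proves (b). ∎

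**Remark 4.8** (Cost per iteration). For transcendental coefficients, [1, §4.2] takes both $p$ and $r\le2p$ of order $\log(1/\varepsilon)$, and charges $M_p+\mathcal M(p,r)$ finite element products per preconditioned iteration. By Theorem 4.7, this number has exact order $[\log(1/\varepsilon)]^{2N}$ for BS densities, compared with the general bound $[\log(1/\varepsilon)]^{3N}$. For every other product of compactly supported densities, its ratio to $[\log(1/\varepsilon)]^{2N}$ tends to infinity. These statements concern the Kronecker product implementation. They are not lower bounds for implementations based on quadrature, such as [13].

## 5. Sharpness examples

In this section $N=1$. We show that the divergence in Theorem 4.7(b) has no universal rate, and that absolute continuity cannot be dropped.

### 5.1. Arbitrarily slow divergence

**Proposition 5.1.** *For every function $\omega(p)\to\infty$, there is an even density on $[-1,1]$ that is not BS and satisfies $\mathcal M(p,2p)\le\omega(p)p^2$ for infinitely many $p$.*

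**Proof.** We use standard facts about measures on the unit circle [14]. The first $n$ Verblunsky coefficients determine the moments up to order $n$. Summable coefficients give a positive continuous density. Finitely many coefficients are nonzero exactly when the measure is $d\theta$ divided by a positive trigonometric polynomial.

Take coefficients $2^{-l}$ at odd indices $n_1<n_2<\cdots$, and zero elsewhere. The measure is invariant under $z\mapsto\bar z$ and $z\mapsto-z$. Its image under $y=\cos\theta$ therefore has an even density, which is not BS.

We choose the indices inductively. Keeping only the first $l$ nonzero coefficients gives a BS density, for which $\mathcal M(p,2p)\le K_lp^2$ for all $p\ge1$ and some $K_l$. Choose $p_l\ge l$ with $\omega(p_l)\ge K_l$, and then an odd $n_{l+1}>\max\{n_l,4p_l\}$. The number $\mathcal M(p_l,2p_l)$ depends only on moments of order at most $4p_l$, so the later coefficients do not change it. ∎

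### 5.2. A discrete measure with optimal sparsity

The next measure is a variant of one of Magnus [15, §5], who found dense discrete measures whose orthogonal polynomials are short combinations of Chebyshev polynomials. We add the count of triple products.

**Proposition 5.2.** *Let $\vartheta=\pi(\sqrt5-1)$ and*
$$
\mu=\frac{\tanh\pi}{\pi}\sum_{s\in\mathbb Z}\frac{\delta_{\cos s\vartheta}}{1+s^2}.
$$
*Then $\mu$ is not BS, but there is $C$ such that $\operatorname{nnz}(\mathbf G_r^{(p)})\le C(p+1)$ for all $r$ and $p$.*

**Proof.** The measure is purely atomic, so it is not BS. Let $x_l=\operatorname{dist}(l\vartheta,2\pi\mathbb Z)\in[0,\pi]$ for $l\ge0$. The golden ratio has bounded partial quotients. Hence there are $c_1,c_2>0$ such that $|x_k-x_l|\ge c_1/(k+l)$ for $k\ne l$, and the points $x_0,\dots,x_{n-1}$ cut $[0,\pi]$ into intervals of length at most $c_2/n$.

We have $T_l(\cos s\vartheta)=\cos sx_l$ and
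$$
\sum_{s\in\mathbb Z}\frac{\cos sx}{1+s^2}=\frac{\pi\cosh(\pi-x)}{\sinh\pi},\qquad0\le x\le2\pi.
$$
It follows that
$$
\langle T_kT_l\rangle=\frac{\cosh x_k\,\cosh(\pi-x_l)}{\cosh\pi}\qquad\text{if }x_k\le x_l.\tag{5.1}
$$

For $n\ge1$, let $I_n$ be the component of $[0,\pi]\setminus\{x_0,\dots,x_{n-1}\}$ that contains $x_n$. If $I_n=(x_{n'},x_{n''})$, choose $\lambda',\lambda''$ so that
$$
F(x_n)=\lambda'F(x_{n'})+\lambda''F(x_{n''})
$$
for both $F(x)=\cosh x$ and $F(x)=\cosh(\pi-x)$. This is possible because the ratio of these two functions is strictly monotone. If $I_n=(x_{n'},\pi]$, omit the last term and impose only the second condition.

By (5.1), the polynomial $T_n-\lambda'T_{n'}-\lambda''T_{n''}$ is orthogonal to every $T_l$ with $x_l\notin I_n$. This includes all $l<n$, so the polynomial is a multiple of $\psi_n$. Consequently, each product $\psi_r\psi_j$ is a combination of at most $18$ Chebyshev polynomials $T_l$.

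Suppose that $c_{rjk}\ne0$, with $k\ge j$ and $n:=\max\{r,j\}\ge1$. The triangle inequalities give $n/2\le k\le2n$. Also $x_l\in I_k$ for one of those $18$ indices $l$, so $|x_k-x_l|\le2c_2/n$. The points $x_k$ with $k\le2n$ are at least $c_1/(4n)$ apart. Thus at most $18(1+16c_2/c_1)$ values of $k$ can occur. Every row of the upper triangle of the symmetric matrix $\mathbf G_r^{(p)}$ therefore has boundedly many nonzeros. ∎

By Theorem 3.3, the full rows for this measure are not uniformly sparse. So average sparsity and uniform row sparsity differ in general, although Theorem 4.7 shows that they coincide for compactly supported densities.

## 6. Conclusions

The sparsity of SG matrices depends on the input distribution. For a fixed number of independent parameters with compactly supported densities, the minimal order $M_pM_r$ in the range $r\le2p$ occurs exactly for BS densities. Uniform row sparsity characterizes the measures (2.1) among all measures with finite moments and infinite support.

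We have not classified the measures with minimal total count when the support is unbounded or a singular part is present. Proposition 5.2 shows that the singular case contains further examples.

## Appendix

**Proof of Lemma 3.1.** The condition in the lemma is equivalent to the existence of real polynomials $\Delta$, $\sigma$ and $h\ne0$ such that
$$
\Delta(hm+\sigma)^2=1,\qquad h\mid\Delta\sigma^2-1.\tag{A.1}
$$
In both directions the correspondence is
$$
A_2=\tfrac12\Delta h,\qquad A_1=\Delta\sigma,\qquad A_0=\frac{\Delta\sigma^2-1}{2h}.
$$
These polynomials have discriminant $\Delta$, and they have no common factor because $\sigma A_1-2hA_0=1$.

*Suppose that (A.1) holds.* Then $\Delta$ is the square of a real Laurent series. So $\Delta=R_1^2R$, where $R_1$ is a real polynomial and $R$ is monic, squarefree and of even degree. This degree is positive, because $m$ is not rational. Choose the sign of $R_1$ so that $hm+\sigma=1/(R_1\sqrt R)$, and put $H=hR_1$ and $\tau=\sigma R_1\sqrt R$. Then
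$$
m=\frac1{H\sqrt R}-\frac\sigma h=\frac{1-\tau}{H\sqrt R},\qquad h\mid\tau^2-1.\tag{A.2}
$$

In particular, the series $m$ converges near infinity. Hence $\mu$ has compact support, and $m$ is analytic off the real axis. By (A.1), $\Delta$ has only real zeros, so (A.2) holds in both half-planes.

By Stieltjes inversion, $\mu$ consists of finitely many atoms and the density $\pm1/(\pi H\sqrt{|R|})$ on $E=\{R\le0\}$. The sign is positive on the rightmost interval and alternates from one interval to the next. Integrability excludes zeros of $H$ on $E$, and positivity gives the sign condition of Definition 2.1. At the endpoints of $E$, the singularities of $m$ have order at most $1/2$. So atoms can occur only at zeros $\xi$ of $H$.

At such a zero, $\tau(\xi)=0$ if $R_1(\xi)=0$, and $\tau(\xi)=\pm1$ if $h(\xi)=0$. If $\tau(\xi)=1$, then
$$
m=\frac{1-\tau^2}{(1+\tau)hR_1\sqrt R}
$$
is regular at $\xi$. Otherwise $m$ has a pole whose order is the multiplicity of $\xi$ in $H$. Poles of a Cauchy transform are real and simple, and the residue is the mass in (2.1) with $\kappa_\xi=1-\tau(\xi)\in\{1,2\}$. Thus $\mu$ is BS.

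*Conversely, let $\mu$ be given by (2.1).* Put $F=1/(H\sqrt R)$, and set $\kappa_\xi=0$ at the nonreal and multiple zeros of $H$. By Cauchy's formula, $F$ minus the sum of its principal parts is the Cauchy transform of the absolutely continuous part of $\mu$. So $F-m$ is a real rational function. Its poles lie among the zeros $\xi$ of $H$, and its principal part at $\xi$ is $1-\kappa_\xi$ times that of $F$. Define
$$
R_1=\prod_{\kappa_\xi=1}(z-\xi),\qquad h=H/R_1,\qquad\Delta=R_1^2R,\qquad\sigma=h(F-m).
$$
These are real polynomials, and $\Delta(hm+\sigma)^2=\Delta h^2F^2=1$. Finally,
$$
\frac{\Delta\sigma^2-1}{h}=\Delta h\,m\,(m-2F).
$$
At a zero $\xi$ of $h$ we have $\kappa_\xi\in\{0,2\}$. One of $m$ and $m-2F$ is therefore regular at $\xi$, and the pole of the other is cancelled by $h$. So the left side is a polynomial, and (A.1) holds. ∎
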